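# Exact Recovery in Graphon Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphon mixture joins a dense graph, sampled from a graphon $W$, to a forest of stars whose proportions are given by a second graphon $U$. Kandanaarachchi and Ong estimate $U$ from the largest degrees when the mixture is sparse and $W$ has a continuous degree function. We show that the two parts can be separated exactly, in polynomial time, for every $U$ and every non-zero $W$, in both sparse and dense mixtures. The resulting estimator of the star proportions is asymptotically minimax, including the constant, for finitely or infinitely many stars. We also find the exact mixing ratio above which $U$ can be estimated uniformly over $W$.

## 1 Introduction

Hubs and communities place different demands on a graph model. A community has a number of edges quadratic in its size, and samples from a graphon describe it well. A hub and its followers form a star, whose graphon limit is zero.

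Kandanaarachchi and Ong (2025) combine the two structures in a *graphon mixture*. A graphon $W$ generates a dense graph on $n$ nodes. A disjoint clique graphon $U$, given by proportions $\mathbf p=(p_1,p_2,\dots)$, generates a forest of stars with $m$ edges. Random edges then join the two graphs. Their main results, Propositions 5.4 and 6.2, concern the estimation of $\mathbf p$ by ratios of the largest degrees. They assume that $m/n\to\infty$, and the number of degrees to use is chosen under a continuity assumption on $W$. Taylor approximations then lead to bias and variance bounds of order $1/m$.

Degrees alone lose information in two ways. The join inflates the degree of every hub, and the smaller hubs have degrees no larger than those of the dense nodes. We show that either effect can make the error of the degree ratio polynomially larger than $m^{-1/2}$. We use a different feature of the model: the neighbourhoods of the hubs partition the leaves, while the neighbourhoods of the dense nodes overlap at random.

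We make three contributions.

1. We recover the sparse part exactly, for every $U$, every non-zero $W$, and every limiting ratio $m/n$ above the value at which the join becomes complete (Theorem 4.3). The procedure takes only the graph as input.
2. We estimate all of $\mathbf p$ with mean squared $\ell_2$ error at most $(1+o(1))/m$, and we show that the constant $1$ is optimal. For an untied entry the bias is $o(1/m)$ and the variance is that of an efficient estimator (Theorem 5.1 and Proposition 5.2).
3. We show that estimation is possible uniformly over $W$ if and only if the limit of $m/n$ exceeds an explicit constant $a^*<1$ (Theorem 6.1).

The proofs are collected in the Appendix.

## 2 Limits of line graphs and star forests

A graphon is a symmetric measurable map $W:[0,1]^2\to[0,1]$. The random graph $\mathbb G(n,W)$ has independent uniform positions $x_1,\dots,x_n$, and given these it contains each edge $ij$ independently with probability $W(x_i,x_j)$. The cut norm is $\|K\|_\square=\sup_{A,B}|\int_{A\times B}K|$. The cut metric $\delta_\square$ is the infimum of the cut norm of the difference over all couplings of two graphons (Lovász, 2012).

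**Definition 2.1 (Mass-partition).** A mass-partition is a sequence $p_1\ge p_2\ge\dots\ge0$ with sum $1$. Its non-zero entries are called partitions. Its disjoint clique graphon is $U=\sum_j\mathbf 1_{A_j\times A_j}$, where the sets $A_j$ are disjoint and $|A_j|=p_j$.

Janson (2016) showed that graphons of this form, with sums below $1$ also allowed, are the limits of line graphs.

By a *star forest* we mean a graph in which every component is a star with at least one edge. Its nodes of degree one are *leaves*, and its other nodes are *hubs*. The graph $\mathbb G(m,U)$ is the line graph of a star forest. The numbers of edges $(q_1,q_2,\dots)$ in the stars are multinomial with parameters $m$ and $\mathbf p$.

### 2.1 Related work

Kandanaarachchi and Ong (2024) proposed modelling sparse graphs through graphons of their line graphs. To our knowledge, their 2025 paper contains the only earlier guarantees for estimating $U$ from a mixture. In an Erdős–Rényi background, Narang, Perkins and Wee (2026) determine the detection window for one planted star, and Huleihel (2026) studies exact recovery of a planted subgraph of given shape. In a mixture, both the background and the shape are unknown.

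The closest techniques come from the semi-random model of Feige and Kilian (2001), where an independent set or clique is attached by random edges to an arbitrary graph. Błasiok, Buhai, Kothari and Steurer (2024) find a short list containing the planted clique when its size is at least $C\sqrt n\log^2n$. A list is unavoidable there, because the rest of the graph may imitate the planted set. Kumar, Louis and Paul (2022) recover a planted regular bipartite graph uniquely, under an assumption that excludes imitations.

We take two ideas from this literature. One is to compare all neighbourhoods with that of a seed node, and the other is to use imitations for lower bounds. The new steps are recovering the hubs, proving that a fixed graphon cannot imitate the sparse part, and finding exactly when a varying graphon can.

## 3 Mixtures of a star forest and a dense graph

**Definition 3.1 ($(U,W)$-mixture).** Let $G_d\sim\mathbb G(n,W)$ have node set $D$ and $m_d$ edges. Independently, let $G_s$ be the star forest whose line graph is $\mathbb G(m,U)$, with node set $S$ of size $s>m$. Given these graphs and a number $M$, add a uniformly random set of $M$ *new edges* between $D$ and $S$. The result is the mixture $G$ on $V=D\cup S$, with dense part $G_d$ and sparse part $G_s$.

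We observe only the unlabelled graph $G$. Kandanaarachchi and Ong write $n_d,n_s,m_s,m_{new}$ for our $n,s,m,M$, and they take $M=cm_d$ for a small constant $c$. We read their joining rule as giving each new edge one end in each part. We allow a lower order error in $M$, and we allow the graphons to change along the sequence.

**Definition 3.2 (Type).** Let $a\in(0,\infty]$ and $c,\rho\in(0,1]$. A sequence of mixtures has type $(a,c,\rho)$ if
$$n\to\infty,\qquad \frac mn\to a,\qquad \int W\to\rho,\qquad |M-\min\{cm_d,ns\}|\le\xi n^2$$
for some deterministic $\xi\to0$. The type is *feasible* if $a>c\rho/2$.

The sequence is sparse when $a=\infty$ and dense otherwise. Feasibility says that the new edges fit. For fixed $U$ there are about $an^2$ pairs available, and about $c\rho n^2/2$ new edges are needed. Thus, apart from the endpoint $a=c\rho/2$, the feasible types include every ratio at which $cm_d$ distinct edges can be added.

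We write $N(u)$ for the neighbourhood of $u$ in $G$, and
$$d_X(u)=|N(u)\cap X|,\qquad d_X(u,v)=|N(u)\cap N(v)\cap X|.$$

## 4 Recovering the sparse part of $(U,W)$-mixture graphs

The sparse part need not be the largest induced star forest. For example, a bipartite $W$ generates large induced stars. We therefore also require a candidate to be attached evenly to the rest of the graph. An edge is *pendant* if one of its ends has degree one.

**Definition 4.1 (Admissible set).** For non-empty $T\subseteq V$, let $\theta_T$ be the edge density between $T$ and $V\setminus T$. The set $T$ is admissible if $G[T]$ is a star forest containing every pendant edge of $G$, and
$$\big|d_T(u)-\theta_T|T|\big|\le\frac{|T|}{\log|T|},\qquad \big|d_T(u,v)-\theta_T^2|T|\big|\le\frac{|T|}{\log|T|}$$
for all nodes $u$, and all pairs $u\ne v$, outside $T$.

**Procedure 4.2.** For $L\subseteq V$, let $I(L)$ be the set of isolated nodes of $G[L]$.

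1. For each set of the form $L=\{u:\deg u<t\}$, consider the real linear system
$$\sum_{u\notin L}y_u\mathbf 1_{N(u)\cap L}=\mathbf 1_{I(L)}.$$
If it has a unique solution, list $L\cup\{u:y_u=1\}$.
2. For each node $z$ and each set of the form $L=\{u:d_V(u,z)\ge t\deg u\}$, list $L\cup H$. Here $H$ consists of the nodes $u\notin L$ such that $N(u)\cap L=I(L)$, or $d_L(u,v)=0$ for some other $v\notin L$.
3. Output $\hat G_s=G[T]$, where $T$ is a largest admissible listed set. If there is none, output the star forest formed by the pendant edges.

There are $O(|V|^2)$ sets $L$, so the procedure uses $O(|V|^5)$ arithmetic operations. In both listing steps, $L$ is meant to be $S$ without its large hubs, and the completion restores them. Define
$$a^*=1+\frac{c\rho}2-\sqrt{\rho+\frac{c^2\rho^2}4}\ \in(0,1).$$

**Theorem 4.3 (Exact Recovery).** Consider a sequence of mixtures of feasible type $(a,c,\rho)$, with $U$ allowed to vary. Suppose that either

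- (a) $W$ is fixed along the sequence, or
- (b) $a>a^*$, with $W$ allowed to vary.

Then there is $\gamma>0$ such that, for all large $n$,
$$P(\hat G_s\ne G_s)\le\exp(-\gamma n/\log^2n).$$
The constant $\gamma$ depends only on the type and, in case (a), on $W$.

That is, every node is assigned to the correct part and every star is found, including stars with one edge. The dense part is recovered too, so any estimator of $W$ from $\mathbb G(n,W)$ can be applied to a mixture.

When the sparse part is large, only the randomness of the join is needed, and a much smaller join suffices.

**Proposition 4.4.** There are absolute constants $C_0,\gamma>0$ with the following property. Let $G_d$ be any graph on $n\ge C_0$ nodes, let $G_s$ be any star forest on $s\ge100n$ nodes, and let $C_0n\log n\le M\le n^2$. Then
$$P(\hat G_s\ne G_s)\le\exp\big(-\gamma\min\{M/n,\ n/\log^2n\}\big).$$

## 5 Estimating $U$ for any number of partitions

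Let $\hat k$ be the number of stars in $\hat G_s$. Let $\hat p_j$ be the fraction of the edges of $\hat G_s$ that lie in its $j$th largest star, with $\hat p_j=0$ for $j>\hat k$. Let $\hat U$ be the corresponding disjoint clique graphon.

**Theorem 5.1.** Under the assumptions of Theorem 4.3, each of the following holds for some $\gamma>0$ and all large $n$, with $\psi=\exp(-\gamma n/\log^2n)$.

1. We have
$$\mathbb E\|\hat{\mathbf p}-\mathbf p\|_2^2\le\frac{1-\|\mathbf p\|_2^2+\psi}{m},\qquad \delta_\square(\hat U,U)\le2\|\hat{\mathbf p}-\mathbf p\|_2.$$
2. If $U$ is fixed and $p_j>0$ differs from all other entries, then
$$|\mathbb E\hat p_j-p_j|\le\frac\psi m,\qquad \Big|\operatorname{Var}\hat p_j-\frac{p_j(1-p_j)}m\Big|\le\frac\psi m.$$
Moreover, $\sqrt m(\hat p_j-p_j)$ converges in distribution to $\mathcal N(0,p_j(1-p_j))$.
3. If $U$ is fixed and has $k<\infty$ partitions, then $P(\hat k\ne k)\le\psi$.

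Part 1 allows ties and arbitrarily slow decay of $\mathbf p$. Its constant cannot be improved.

**Proposition 5.2.** Fix $W$, let $m\to\infty$, and let $M=\min\{\lfloor cm_d\rfloor,ns\}$. Every estimator $\tilde{\mathbf p}$, even one that is given $W$ and the sets $D$ and $S$, satisfies
$$\liminf\ m\sup_U\mathbb E\|\tilde{\mathbf p}-\mathbf p\|_2^2\ge1.$$

Hence the minimax risk is $(1+o(1))/m$ at every feasible ratio.

For comparison, let $\check p_1$ be the largest degree divided by the sum of those degrees that exceed every degree in $D$. This is the estimator of Kandanaarachchi and Ong, supplied with the true value of the cutoff that they estimate.

**Proposition 5.3.** Fix $W$ with $\rho=\int W>0$. Let $M$ be as in Proposition 5.2, and let $m=\lceil n^b\rceil$ with $b>1$.

1. If $\mathbf p=(2/3,1/3)$ and $b<4/3$, then $\check p_1-p_1=-(c\rho/6+o_P(1))\,n^2/m^2$.
2. If $p_j\propto j^{-2}$, then for some $\gamma>0$ we have $\check p_1-p_1\ge\gamma\sqrt{n/m}$ with probability tending to one.

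Both errors exceed $m^{-1/2}$ by a power of $n$. In particular, the approximate $O(1/m)$ bounds for the degree ratio do not hold as exact bounds throughout the sparse regime. Theorem 5.1 therefore improves the rate even for sparse mixtures with constant $W$.

## 6 Estimating $U$ uniformly over $W$

Case (b) of Theorem 4.3 allows the worst $W$ to be chosen at each size, so it is a uniform guarantee. Its condition on the ratio is necessary.

**Theorem 6.1 (Sharp Threshold).** Let $c\rho/2<a\le a^*$. For every estimator $\tilde p_1$ based on the observed graph, there is a sequence of type $(a,c,\rho)$ along which
$$P(|\tilde p_1-p_1|\ge1/4)\ge1/50.$$
Every mass-partition in this sequence is $(1)$ or $(1/2,1/2)$.

That is, the worst-case mean squared error over a feasible type is $O(1/m)$ when $a>a^*$, and it stays bounded away from zero when $a\le a^*$. The threshold solves
$$\rho=(1-a)^2+c\rho(1-a).$$
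The right side is the largest edge density of a dense part that contains an imitation of the sparse part. The lower bound uses the fact that a type specifies $m/n$ and $M/m_d$ only asymptotically.

## 7 Conclusions

The two parts of a graphon mixture can be separated exactly, so the dense part and the join cost nothing to first order in estimating $U$. This holds at every feasible ratio for a fixed $W$. It holds uniformly over $W$ exactly when the ratio exceeds $a^*$.

We have not treated asymptotically complete joins, or joins that add edges inside the sparse part. The latter destroy the induced star forest on which the procedure relies, and they are the natural next case for applications to observed networks.

# Appendix

Throughout, $\theta=M/(ns)$ and $\Delta=M/n=\theta s$. The constant $\gamma>0$ may decrease from line to line. For $Y\subseteq S$, let $Q(Y)$ be the set of isolated nodes of $G_s-Y$.

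Given $G_d$, $G_s$ and $M$, we bound probabilities as if each pair in $D\times S$ were joined independently with probability $\theta$. By Pittel's inequality (Janson, Łuczak and Ruciński, 2000, Section 1.4), the probability of any event under the uniform join is at most $3\sqrt M$ times its probability under the independent join. This factor is $O(n)$ and is absorbed in all our bounds.

We use the Chernoff, Hoeffding, bounded differences and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities. In particular, a binomial variable $Z$ satisfies
$$P(Z\ge t)\le(e\,\mathbb EZ/t)^t\qquad(t>0).\tag{1}$$

## A Recovery when the sparse part is large

Here the assumptions of Proposition 4.4 hold with $C_0$ large, so $\theta\le1/100$ and $\Delta\ge C_0\log n$. Let $L_0$ be the set of leaves of $G_s$, and let $H_0$ be the set of hubs with at least $3\Delta/8$ leaves.

**Lemma A.1.** With probability at least $1-e^{-\gamma\Delta}$, the following hold.

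1. We have $d_S(u)\ge\Delta/2$ for all $u\in D$, and $d_D(v)\le\Delta/8$ for all $v\in S$.
2. The vectors $\mathbf 1_{N(u)\cap L_0}$, for $u\in H_0\cup D$, are linearly independent.
3. If $s\le n^4$, there are no $x\in\{1,\dots,n\}$, $X_1\subseteq D$ and $Y,Y'\subseteq S$ with $x/2\le|X_1|\le x$ and $|Y|,|Y'|\le x$ such that
$$d_{X_1}(v)=\mathbf 1_{Q(Y)}(v)\quad\text{for all }v\in S\setminus(Y\cup Y').$$
4. If $s>n^4$, every star of $G_s$ with at most $2n^2$ nodes meets fewer than $\Delta/4$ new edges.

*Proof.* (1) The first claim fails with probability at most $ne^{-\Delta/8}$. By (1), the second fails with probability at most
$$s(8en/s)^{\Delta/8}\le8en\,2^{1-\Delta/8}.$$

(2) The vectors from $H_0$ have disjoint non-empty supports. Add the vectors from $D$ one at a time. The span of the earlier vectors has dimension $r\le|H_0|+n\le s/4$, while $|L_0|\ge s/2$. We use an argument of Odlyzko (1988). In an $r$-dimensional subspace, some $r$ coordinates determine all the others. Hence the next vector lies in the span with probability at most $(1-\theta)^{|L_0|-r}\le e^{-\Delta/4}$. Sum over the $n$ vectors.

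(3) Fix $x,X_1,Y,Y'$, and put $\mu=\theta|X_1|$. The variables $d_{X_1}(v)$ are independent binomials. Each equals $0$ with probability at most $e^{-\mu}$, and equals $1$ with probability at most $\mu e^{-\mu}/(1-\theta)\le e^{-\mu/2}$. At least $s/2$ of them have prescribed values, so the probability is at most $e^{-\mu s/4}\le e^{-\Delta x/8}$. For each $x$ there are at most $(s+1)^{3x}\le n^{13x}\le e^{\Delta x/16}$ choices of the sets. Sum over $x\ge1$.

(4) Such a star meets at most $2n^3\Delta/s$ new edges in expectation. By (1), the claim fails with probability at most
$$s(8en^3/s)^{\Delta/4}\le8en^3\,2^{1-\Delta/4}.$$

All polynomial factors in $n$ are absorbed because $\Delta\ge C_0\log n$. ∎

**Proof of Proposition 4.4.** Assume the conclusions of Lemma A.1.

*The set $S$ is listed.* Take $L=\{u:\deg u<\Delta/2\}$. By part 1, $L_0\subseteq L\subseteq S$ and $S\setminus L\subseteq H_0$. The set $I(L)$ consists of the leaves of the hubs in $S\setminus L$. Thus $y=\mathbf 1_{S\setminus L}$ solves the system in Step 1, and by part 2 it is the only solution.

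*The set $S$ is admissible.* Every node of $D$ has degree at least two, so every pendant edge belongs to $G_s$. Under the uniform join, $\theta_S=\theta$. By Hoeffding's inequality, the remaining conditions of Definition 4.1 fail with probability at most $O(n^3)\exp(-2s/\log^2s)$.

*No other set of size at least $s$ induces a star forest.* Suppose $T$ is such a set. Put $X=T\cap D$, $Y=S\setminus T$ and $x=|X|$. Then $x\ge1$ and $|Y|\le x$.

Let $X_1$ consist of the nodes of $X$ with at least two neighbours in $T$. Each node of $X\setminus X_1$ sends at least $\Delta/2-1\ge\Delta/4$ edges to $Y$, whereas $Y$ meets at most $x\Delta/8$ new edges. Hence $|X_1|\ge x/2$.

A neighbour of $X_1$ in $S\cap T$ is a leaf of $G[T]$. It therefore lies in $Q(Y)$ and has exactly one neighbour in $X_1$. Conversely, every node of $Q(Y)$ has a neighbour in $X$, since $G[T]$ has no isolated nodes.

If $s\le n^4$, let $Y'$ be the set of neighbours of $X\setminus X_1$ in $S\cap T$. Then $|Y'|\le x$, and the preceding paragraph contradicts part 3.

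If $s>n^4$, note that $|Q(Y)|\le M$. A star of $G_s$ that meets $Q(Y)$ also meets $Y$ and lies entirely in $Y\cup Q(Y)$. It therefore has at most $n+M\le2n^2$ nodes. So $Y\cup Q(Y)$ is covered by at most $x$ sets, each a single node or such a star. By parts 1 and 4, it meets fewer than $x\Delta/4$ new edges. But all new edges from $X_1$ end in $Y\cup Q(Y)$, and there are at least $|X_1|\Delta/2\ge x\Delta/4$ of them. This is a contradiction.

Step 3 therefore outputs $G[S]=G_s$. ∎

## B Recovery when the parts have comparable sizes

Fix $\epsilon\in(0,1/2)$. In Lemmas B.1 and B.2, $G_d$ and $G_s$ are arbitrary subject to
$$\epsilon n\le s\le100n,\qquad\epsilon\le\theta\le1-\epsilon.\tag{2}$$
An event is *overwhelmingly likely* if it fails with probability at most $e^{-\gamma n}$ for large $n$. Here $\gamma$ may depend on fixed tolerances.

For every fixed $\delta>0$, Hoeffding's inequality and a union bound show that the following are overwhelmingly likely:
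$$|d_S(u)-\theta s|,\quad|d_S(u,u')-\theta^2s|,\quad|d_D(v)-\theta n|\ \le\ \delta n\tag{3}$$
for all distinct $u,u'\in D$ and all $v\in S$, and
$$\big|e(X,Y)-\theta|X||Y|\big|\le\delta n^2\tag{4}$$
for all $X\subseteq D$ and $Y\subseteq S$. Here $e(X,Y)$ counts the edges between $X$ and $Y$.

### B.1 Listed sets and rivals

**Lemma B.1.** It is overwhelmingly likely that Step 2 lists $S$.

*Proof.* Put $\kappa=\epsilon^2/2$, and take $\delta<\epsilon\kappa^2/6$. By (3), every degree is at least $\kappa n$, and $d_S(u)\ge\kappa n$ for $u\in D$.

Fix a leaf $z$. For $u\ne z$, the set $N(u)\cap D$ is independent of $N(z)\cap D$. Also, $z$ has only one neighbour in $S$. Hence it is overwhelmingly likely that $|d_V(u,z)-\theta d_D(u)|\le\delta n$ for all $u\ne z$. With $f(u)=d_S(u)/\deg u$, this gives
$$\Big|\frac{d_V(u,z)}{\deg u}-\theta(1-f(u))\Big|\le\frac\delta\kappa<\frac{\theta\kappa}6.$$

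Call a hub *large* if it has more than $\kappa^2n/6$ leaves. On $D$ we have $f\ge\kappa/(1+\kappa)\ge\kappa/2$. At every node of $S$ other than a large hub we have $f\le\kappa/6$. The threshold $t=\theta(1-\kappa/3)$ therefore gives a set $L\subseteq S$, containing $z$, such that $S\setminus L$ consists of large hubs.

The set $I(L)$ consists of the leaves of the hubs in $S\setminus L$. If there is one such hub, its neighbourhood in $L$ is $I(L)$. If there are several, their neighbourhoods in $L$ are disjoint. In both cases Step 2 selects them all.

It is overwhelmingly likely that any two nodes of $D$ have a common neighbour among the leaves, and that each node of $D$ is adjacent to some but not all leaves of each large hub. Then every $u\in D$ has $d_L(u,v)>0$ for all other $v\notin L$. Moreover, $N(u)\cap L$ is non-empty, and it misses a node of $I(L)$ whenever $I(L)\ne\emptyset$. So Step 2 selects no node of $D$. ∎

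A *rival* is an admissible set $T\ne S$ with $|T|\ge s$. A set $X\subseteq D$ is an *$\eta$-decoy of density $\vartheta$* if $G_d[X]$ is acyclic and
$$\big|d_X(u)-\vartheta|X|\big|\le\eta n,\qquad\big|d_X(u,v)-\vartheta^2|X|\big|\le\eta n$$
for all nodes $u$, and all pairs $u\ne v$, in $D\setminus X$.

**Lemma B.2.** For every $\eta>0$, the following is overwhelmingly likely. Every rival $T$ has $|T\cap S|\le\eta n$ and $|\theta_T-\theta|\le\eta$, and $T\cap D$ is an $\eta$-decoy of density $\theta$.

*Proof.* Let $\eta'>0$ be small, and assume (3) and (4) with $\delta=\epsilon^4\eta'/8$. Put $X=T\cap D$ and $Y=S\setminus T$, so that $X\ne\emptyset$ and $|Y|\le|X|$.

If $X=\{u\}$, then $u$ is a hub of $G[T]$ by (3), and its neighbourhood in $S\setminus Y$ is exactly $Q(Y)$. The probability that this equality holds for some $u$ and some $Y$ with $|Y|\le1$ is at most $n(s+1)(1-\epsilon)^{s-1}$.

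If $2\le|X|\le\epsilon^3n/4$, then by (3) two nodes of $X$ have at least $\epsilon^3n/2-|Y|\ge2$ common neighbours in $T$. This gives a 4-cycle in $G[T]$, which is impossible.

So we may assume $|X|>\epsilon^3n/4$. If $|T\cap S|>\eta'n$, then (4) gives $e(X,T\cap S)\ge\epsilon^4\eta'n^2/8>|V|$, which is too many edges for a forest. Hence $|T\cap S|\le\eta'n$.

Now count the edges between $Y$ and $T$, with implicit constants depending only on $\epsilon$. Admissibility gives $\theta_T|Y||T|+o(n^2)$. Since $G_s$ has $O(n)$ edges, (4) gives $\theta|Y||T|+O(\eta'n^2)$. Both sets have at least $\epsilon n/2$ nodes, so $\theta_T=\theta+O(\eta')$.

Finally, replacing $T$ by $X$ changes each count in Definition 4.1 by at most $\eta'n$. Taking $\eta'$ small enough proves the lemma. ∎

### B.2 Decoys in a fixed graphon

Fix a non-zero $W$, and label $D$ so that $x_1<\dots<x_n$. Associate node $i$ with the interval $((i-1)/n,i/n]$, and let $W_n$ be the resulting adjacency step function of $G_d$. For $X\subseteq D$, let $\widetilde X$ be the union of its intervals. For measurable $A\subseteq[0,1]$, let $A_n=\{i:x_i\in A\}$. We regard kernels as operators on $L^2[0,1]$.

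**Lemma B.3.** For fixed $A$ and $\eta>0$, it is overwhelmingly likely that $\|W_n-W\|_{\rm op}\le\eta$ and $|\widetilde{A_n}\triangle A|\le\eta$.

*Proof.* For a kernel $K$, let $K^x$ be the step kernel with values $K(x_i,x_j)$ for $i\ne j$, and zero on the diagonal cells. Choose a continuous graphon $W'$ with $\|W-W'\|_1\le\delta$. Each of the following is overwhelmingly likely:

- $\|W_n-W^x\|_\square\le\delta$, by Hoeffding's inequality and a union bound over $4^n$ pairs of sets;
- $\|W^x-(W')^x\|_1\le2\delta$, by bounded differences;
- $\|(W')^x-W'\|_1\le\delta$, by the DKW inequality and uniform continuity.

Thus $\|W_n-W\|_\square\le5\delta$. A symmetric kernel with $|K|\le1$ satisfies
$$\|K\|_{\rm op}^4\le\operatorname{tr}K^4\le4\|K\|_\square$$
(Lovász, 2012, Lemma 8.12). This proves the first claim. For the second, approximate $\mathbf 1_A$ in $L^1$ by a continuous $[0,1]$-valued function, and repeat the last two steps in one variable. ∎

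Call a set $A$ of positive measure a *block* if, almost everywhere, $W=0$ on $A\times A$ and $W=\vartheta$ on $A\times A^c$ for a constant $\vartheta\in(0,1)$.

Two blocks $A,A'$ are equal or disjoint up to null sets. Indeed, on $(A\cap A')\times(A\setminus A')$ the graphon is both zero and positive, so this product is null, and the same holds with the roles exchanged. Hence there are at most $2/\epsilon$ blocks of measure at least $\epsilon/2$, up to null sets. Let $\mathcal A$ contain one representative of each.

**Lemma B.4.** For every $\zeta>0$ there is $\eta>0$ with the following property. Let $G_d$ be any graph on $n\ge1/\eta$ labelled nodes with $\|W_n-W\|_{\rm op}\le\eta$. Let $X$ be an $\eta$-decoy of density in $[\epsilon,1-\epsilon]$, with $|X|\ge\epsilon n/2$. Then $|\widetilde X\triangle A|\le\zeta$ for some $A\in\mathcal A$.

*Proof.* Otherwise, take counterexamples with $\eta_k\to0$, sizes $n_k$, step functions $W_k$, decoys $X_k$ and densities $\vartheta_k$. Let $f_k=\mathbf 1_{\widetilde{X_k}}$ and $\alpha_k=\int f_k$. Pass to a subsequence along which $\vartheta_k\to\vartheta$, $\alpha_k\to\alpha\ge\epsilon/2$, and $f_k\to f$ weakly in $L^2$. The operator $W$ is compact, so $W_kf_k\to Wf$ in norm.

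Since $X_k$ induces an acyclic graph, the integral of $W_kf_k$ over $\widetilde{X_k}$ is at most $2/n_k$. Outside $\widetilde{X_k}$, this function is within $\eta_k$ of $\vartheta_k\alpha_k$. As all these functions take values in $[0,1]$,
$$\|W_kf_k-\vartheta_k\alpha_k(1-f_k)\|_2\to0.$$
Because $\vartheta\alpha>0$, it follows that $f_k$ converges in norm. Its limit is an indicator $\mathbf 1_A$ with $|A|=\alpha$, and $|\widetilde{X_k}\triangle A|\to0$. Also,
$$\int_{A\times A}W=\lim\langle f_k,W_kf_k\rangle=0.$$

Next we use the codegree argument for quasi-randomness (Chung, Graham and Wilson, 1989). Put
$$K_k(x,y)=(1-f_k(x))\,(W_k(x,y)-\vartheta_k)\,f_k(y).$$
Replacing $W_k$ by $W$ changes $K_k$ by at most $\eta_k$ in operator norm. The resulting kernels converge in $L^2$ to $K=(W-\vartheta)\mathbf 1_{A^c\times A}$. So $K_k\to K$ in operator norm.

On the cell of distinct nodes $u,v\notin X_k$, the kernel of $K_kK_k^*$ equals
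$$\frac{d_{X_k}(u,v)-\vartheta_kd_{X_k}(u)-\vartheta_kd_{X_k}(v)+\vartheta_k^2|X_k|}{n_k},$$
which has absolute value at most $3\eta_k$. It is bounded by $1$ on the diagonal cells, whose total area is $1/n_k$, and it vanishes elsewhere. Thus $\|K_k\|_{\rm op}^2=\|K_kK_k^*\|_{\rm op}\to0$, and $K=0$. So $A$ is a block, a contradiction. ∎

### B.3 Proof of Theorem 4.3

Let $\eta>0$ be small. By bounded differences, exposing one node at a time, it is overwhelmingly likely that $|m_d/n^2-\rho/2|\le\eta$. Feasibility then gives $cm_d<ns$ and $|M/n^2-c\rho/2|\le2\eta$ for large $n$.

Condition on $G_d$, $G_s$ and $M$. If $s\ge100n$, Proposition 4.4 applies. Otherwise, feasibility gives (2) with $\epsilon$ depending only on the type. By Lemma B.1, $S$ is listed. As in the proof of Proposition 4.4, $S$ is admissible except with probability $\exp(-\gamma n/\log^2n)$.

It remains to exclude rivals. Assume the conclusion of Lemma B.2, let $T$ be a rival, and put $X=T\cap D$. Then $|X|\ge s-\eta n\ge\epsilon n/2$.

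*Case (b).* Let $\alpha=|X|/n$ and $\sigma=s/n$. Count the edges of $G_d$ outside $X$, leaving $X$ and inside $X$. Since $X$ is a decoy,
$$\rho\le g(\alpha)+O(\eta),\qquad g(\alpha)=(1-\alpha)^2+2\theta\alpha(1-\alpha).$$
On $[0,1]$ we have $-2\le g'\le0$, and $\alpha\ge\sigma-\eta$. So $g(\alpha)\le g(\min\{\sigma,1\})+2\eta$. Also $2\theta\sigma=2M/n^2=c\rho+O(\eta)$. Therefore
$$\rho\le\phi(\sigma)+O(\eta),\qquad\phi(\sigma)=(1-\sigma)_+^2+c\rho(1-\sigma)_+.$$
But $\phi(\sigma)\le\phi(m/n)\to\phi(a)<\phi(a^*)=\rho$. This is a contradiction when $\eta$ is small in terms of the type.

*Case (a).* It is overwhelmingly likely that every $A\in\mathcal A$ has the following properties:

1. $A_n$ is a non-empty independent set;
2. any two nodes of $V\setminus A_n$ have at least two common neighbours in $A_n$;
3. no node of $V\setminus A_n$ is adjacent to all of $A_n$.

To see this, first expose the positions. The set $A_n$ is almost surely independent, and it is overwhelmingly likely to have at least $\epsilon n/4$ nodes. Next expose $G_d$. The edges between $D\setminus A_n$ and $A_n$ are independent with a fixed probability in $(0,1)$. Hoeffding's inequality gives properties 2 and 3 for these nodes, and gives each of them linearly many neighbours in $A_n$. Finally, exposing the join gives the cases that involve $S$.

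Take $\zeta=\epsilon^2/8$, and take $\eta\le\zeta$ small enough for Lemma B.4. Apply Lemma B.3 to $W$ and to each member of the finite family $\mathcal A$. Lemma B.4 then gives $A\in\mathcal A$ with
$$|T\setminus A_n|\le|T\cap S|+|X\triangle A_n|\le(2\eta+\zeta)n\le3\epsilon^2n/8.$$
By property 1, a node of $A_n$ has at most $3\epsilon^2n/8$ neighbours in $T$. By admissibility, a node outside $T$ has at least $(\theta-\eta-o(1))|T|>\epsilon^2n/2$ neighbours in $T$. Hence $A_n\subseteq T$.

Since $G[T]$ has no 4-cycle, property 2 gives $|T\setminus A_n|\le1$. Properties 1 and 3 now give an isolated node of $G[T]$. This contradicts the definition of a star forest. ∎

## C Estimating $U$

**Proof of Theorem 5.1.** Let $\bar p_j=q_j/m$, and let $\bar{\mathbf p}^\downarrow$ be the decreasing rearrangement of $\bar{\mathbf p}$. When recovery succeeds, $\hat{\mathbf p}=\bar{\mathbf p}^\downarrow$. Since $m$ may be arbitrarily large compared with $n$, we also need to bound the error when recovery fails.

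For large $n$, Definition 3.2 gives $M\le n^2$. At most $m_d+M$ edges of $\hat G_s$ lie outside $G_s$. The output contains every pendant edge, so it misses at most $M$ edges of $G_s$. The two edge sets thus differ in at most $3n^2$ edges.

Each star of either forest contains at most one star of the forest formed by their common edges. Hence their sorted vectors of star sizes differ by at most $3n^2$ in $\ell_1$. After normalising, we always have $\|\hat{\mathbf p}-\bar{\mathbf p}^\downarrow\|_1\le6n^2/m$. By Theorem 4.3, after decreasing $\gamma$,
$$\big(\mathbb E\|\hat{\mathbf p}-\bar{\mathbf p}^\downarrow\|_2^2\big)^{1/2}\le\psi/m.\tag{5}$$

(1) Sorting does not increase the $\ell_2$ distance to a decreasing sequence. This is the rearrangement inequality, used for this purpose by Jankowski and Wellner (2009). Therefore
$$\mathbb E\|\bar{\mathbf p}^\downarrow-\mathbf p\|_2^2\le\sum_j\operatorname{Var}\bar p_j=\frac{1-\|\mathbf p\|_2^2}m.$$
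Minkowski's inequality and (5) give the risk bound.

For the cut metric, couple $U$ and $\hat U$ so that their $j$th cliques overlap in measure $\min\{p_j,\hat p_j\}$. Their $L^1$ distance is then at most
$$\sum_j|p_j^2-\hat p_j^2|\le\|\mathbf p+\hat{\mathbf p}\|_2\,\|\mathbf p-\hat{\mathbf p}\|_2\le2\|\mathbf p-\hat{\mathbf p}\|_2.$$

(2) Let $g>0$ be the distance from $p_j$ to the other entries. By the DKW inequality, $\sup_\ell|\bar p_\ell-p_\ell|<g/2$ except with probability at most $2e^{-mg^2/8}$. On this event $\bar p_j^\downarrow=\bar p_j$. Since $m/n$ is bounded below, (5) gives
$$\big(\mathbb E(\hat p_j-\bar p_j)^2\big)^{1/2}\le\psi/m$$
after decreasing $\gamma$. So the means of $\hat p_j$ and $\bar p_j$ differ by at most $\psi/m$, and so do their standard deviations. All the claims follow because $q_j\sim\operatorname{Bin}(m,p_j)$.

(3) Some star is empty with probability at most $ke^{-mp_k}$. Combine this with Theorem 4.3. ∎

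**Proof of Proposition 5.2.** The mixture, together with $D$ and $S$, can be generated from $m$ independent draws from $\mathbf p$ using randomness that does not depend on $\mathbf p$. So $\tilde{\mathbf p}$ is a randomised estimator based on these draws.

Let $\mathbf r$ be a distribution on $k$ points with $r_1>\dots>r_k>0$. All nearby distributions on these points are mass-partitions. By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), the worst-case squared error risk over any neighbourhood of $\mathbf r$, multiplied by $m$, has lower limit at least the trace of the efficient covariance matrix. This trace is
$$\operatorname{tr}\big(\operatorname{diag}(\mathbf r)-\mathbf r\mathbf r^{\mathsf T}\big)=1-\|\mathbf r\|_2^2.$$
Finally, $\|\mathbf r\|_2$ can be arbitrarily small. ∎

**Proof of Proposition 5.3.** All statements below hold with probability tending to one. We have $\Delta=(c\rho/2+o_P(1))n$, and the degrees in $D$ are $O(n)$. By Lemma A.1(1), every node used in $\check p_1$ is a hub with at least $t=c\rho n/8$ leaves. Every hub with order $m$ leaves is used. Let $h_j$ be the number of new edges at hub $j$.

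(1) Exactly the two hubs are used. Given $G_s$ and $M$, each $h_j$ is hypergeometric with mean
$$\lambda=M/s=(c\rho/2+o_P(1))\,n^2/m.$$
Since $b<4/3$, we have $\sqrt m\ll\lambda\ll m$. Thus $h_j=(1+o_P(1))\lambda$ and $q_1-mp_1=o_P(\lambda)$, so
$$\check p_1-p_1=\frac{q_1-mp_1+h_1-p_1(h_1+h_2)}{m+h_1+h_2}=-\Big(\frac13+o_P(1)\Big)\frac\lambda m.$$

(2) Choose $k=\lceil C\sqrt{m/n}\rceil$, with $C$ so large that $emp_k\le t/2$. By (1), the probability that $q_j\ge t$ for some $j>k$ is at most
$$\sum_{j>k}(emp_j/t)^t\le(em/t)\,2^{1-t}\to0.$$
So the denominator of $\check p_1$ is at most
$$m-\sum_{j>k}q_j+\sum_{j\le k}h_j.$$
The first sum is binomial with mean of order $\sqrt{nm}$. The second has mean at most $kn^2/m=o(\sqrt{nm})$. Hence the denominator is at most $m-\gamma\sqrt{nm}$. The numerator is at least $q_1=mp_1+O_P(\sqrt m)$, and the claim follows. ∎

## D The lower bound at and below the threshold

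**Proof of Theorem 6.1.** We construct one random graph that can be read as a mixture in two ways. Put
$$\beta=\frac a{1+a},\qquad\vartheta=\frac{c\rho}{2a},\qquad w=\frac{\rho-c\rho(1-a)}{(1-a)^2}.$$
Feasibility gives $\vartheta<1$. We have $w\ge0$ because $c\le1$, and $w\le1$ because $a\le a^*$.

For a large integer $\nu$, partition $[0,1]$ into sets $B_0,B_1,B_2$ of measures $1-2\beta,\beta,\beta$. For $k=1,2$, divide $B_k$ into $k$ *hub cells* of measure $1/\nu$ and $k$ *leaf cells* of equal measure. Define a graphon $\Gamma$ as follows:

- within $B_k$, for $k=1,2$, it is $1$ between the $j$th hub cell and the $j$th leaf cell, and $0$ otherwise;
- within $B_0$ it is $w$;
- between different sets $B_k$ it is $\vartheta$.

Sample $G\sim\mathbb G(\nu,\Gamma)$. Let $\mathcal E_k$ be the event that each hub cell of $B_k$ receives exactly one point. Then $P(\mathcal E_1\cap\mathcal E_2)\to e^{-3}$.

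Fix $k\in\{1,2\}$. Condition on $\mathcal E_k$, on the number $m$ of points in the leaf cells of $B_k$, and on the number $M$ of edges leaving the nodes in $B_k$. Then:

- The leaf counts are multinomial with parameters $m$ and $(1/k,\dots,1/k)$. So the nodes in $B_k$ induce the sparse part for this mass-partition, unless a leaf cell is empty. That has probability at most $2^{1-m}$.
- The other $n=\nu-m-k$ nodes independently induce $\mathbb G(n,W^{(k)})$, where $W^{(k)}$ is the rescaled restriction of $\Gamma$ to $B_k^c$.
- The $M$ edges between the two parts are uniformly distributed.

Hence the conditional law of $G$ is within $2^{1-m}$, in total variation, of a mixture with $p_1=1/k$. Moreover,
$$\int W^{(k)}\to w(1-a)^2+2\vartheta a(1-a)=\rho.$$

Call $(m,M)$ *typical* if $|m-\beta\nu|\le\nu^{2/3}$ and $|M-\vartheta n(m+k)|\le\nu^{3/2}$. By Chebyshev's inequality, the probability that $\mathcal E_k$ occurs with an atypical pair tends to zero.

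Every value of $\tilde p_1$ is at distance at least $1/4$ from $1$ or from $1/2$. So for each $\nu$ there is $k$ with
$$P\big(\mathcal E_k,\ (m,M)\text{ typical},\ |\tilde p_1-1/k|\ge1/4\big)\ge e^{-3}/2-o(1).$$
By averaging, some typical pair gives a mixture in which $|\tilde p_1-p_1|\ge1/4$ with probability at least $e^{-3}/2-o(1)$.

Along these mixtures, $m/n\to\beta/(1-\beta)=a$ and $M/n^2\to\vartheta a=c\rho/2$. Also $m_d/n^2\to\rho/2$ in probability. Hence, for some deterministic $\xi\to0$, the last condition of Definition 3.2 holds with probability tending to one. On the exceptional event, replace $M$ by $\min\{\lfloor cm_d\rfloor,ns\}$. This changes the law by $o(1)$ in total variation and gives a sequence of type $(a,c,\rho)$. Since $e^{-3}/2>1/50$, discarding finitely many terms completes the proof. ∎
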